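# Tracking the Best Relay Assignment in Changing Channels: Near-Optimal Gap-Dependent Regret for Multi-User Bandits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Source nodes in an underwater acoustic network must share relays whose qualities are unknown and may change abruptly. We study this task as a multi-user multi-armed bandit with $M$ users, $K\ge\max\{M,3\}$ relays and a known horizon $n\ge K$. Rewards are bounded and independent over time, and their means are constant on each of $S$ unknown segments. Suppose that the best matching of every segment is unique and beats all others by at least $\Delta$, and put $D=MK+M^2\ln M$. We give a collision-free policy with regret $O(\sqrt{DSn}+SD\ln^3n/\Delta)$. It knows neither $S$ nor $\Delta$ and uses $O(M)$ broadcasts per slot. The leading term contains no gap and no $\ln n$, and it is smaller than any gap-free guarantee by a factor of order at least $\sqrt{M/(1+\ln M)}$. No condition is placed on the size or spacing of the changes. For $S\ge2$, $\Delta\le1/16$ and $n\ge SK$, we determine the minimax regret up to logarithmic factors and show that the leading term is optimal up to a constant when $K\ge M\ln M$.

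**INDEX TERMS** Multi-user multi-armed bandit, relay selection, maximum-weight matching, piecewise-stationary rewards, regret bounds.

## I. INTRODUCTION

Relays extend the reach of underwater acoustic sensor networks, but slow propagation makes channel measurements costly and quickly outdated. Li *et al.* [1] therefore cast relay selection as a multi-user multi-armed bandit (MU-MAB), in which $M$ users learn a matching to $K$ relays from their rewards. For fixed channels, their Theorem 1 states a regret bound with leading term $8MK\Delta_{\max}\ln n/\Delta_{\min}^2$, in terms of per-pair gaps. Their Theorem 2 extends it to $S$ stationary segments. After the best tuning, that bound has order $M^3K\sqrt{Sn}/\Delta_{\min}$, up to logarithms.

Three difficulties stand in the way of a sharp guarantee.

1) The greedy stable matching used in [1] need not maximize the total reward. Take two users and two relays, with deterministic reward rows $(0.9,0.8)$ and $(0.7,0.1)$. The best matching is chosen only when one of its pairs has an index of at least $0.9$, which happens $O(\ln n)$ times. The regret is then linear, so Theorem 1 of [1] fails for that subroutine.

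2) With exact matchings, any bound that ignores the gap is at least of order $M\sqrt{KSn}$, the cost of $M$ separate tracking problems.

3) A new best matching can arise from small improvements of many pairs. Checking one of these pairs may displace many users.

We address them with two algorithms. The first, CIMU-MAB, learns fixed channels from confidence intervals. The second, PPMU-MAB, adds occasional probes of single pairs, whose precision is set by dual prices of the assignment problem. Put $D=MK+M^2\ln M$. In the model of Section III, with a unique best matching of margin $\Delta$ in every slot, our contributions are as follows.

- Our main result, Theorem 2, bounds the regret of PPMU-MAB by
$$O\Big(\sqrt{DSn}+\min\big\{SD\ln^3n/\Delta,\ M\sqrt{KSn\ln^3n}\big\}\Big).$$
Ties between best matchings affect only the second term.
- For $S\ge2$, $\Delta\le1/16$ and $n\ge SK$, Theorem 3 gives the lower bound $\Omega(\sqrt{MKSn}+\min\{SMK/\Delta,M\sqrt{KSn}\})$.
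- The main tool is a price inequality for assignments, Lemma 1. As a by-product, it gives regret $O(D\ln n/\Delta)$ for fixed channels (Theorem 1).

Section II reviews earlier work and Section III gives the model. Sections IV and V treat fixed and changing channels. Section VI covers overhead and optimality, and Section VII concludes.

## II. RELATED WORK

Gai *et al.* [2] formulated user-channel matching as a combinatorial bandit. For fixed channels, Kveton *et al.* [3] obtain regret $O(M^2K\ln n/\Delta)$ under arbitrary dependence between pairs. Shi *et al.* [4] reach this order, up to logarithms in $K$, without explicit messages. Better bounds are known for independent pairs [5]; see also the survey [6].

For changing channels, Garivier and Moulines [7] showed that regret of order $\sqrt n$ is unavoidable even with fixed gaps. Auer *et al.* [8] obtained $\tilde O(\sqrt{KSn})$ for one user without knowing $S$.

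The works closest to ours are [9] and [10], which we quote in our notation. For known $S$, Zhou *et al.* [9] obtain the leading term $\Delta_{\max}\delta^{-2}\sqrt{MKSn\ln n}$. Here the largest gap $\Delta_{\max}$ can be of order $M$, the smallest change $\delta$ can be arbitrarily small, and all segments must be long. Chen *et al.* [10] obtain $\tilde O(M^2K\sqrt{Sn}/\Delta)$ for known $S$. For unknown $S$, they give a gap-free bound of order $\sqrt{Sn}$, up to logarithms and factors in $M$ and $K$. General reductions to stationary learning appear in [11] and [12]. To our knowledge, no earlier bound goes below $M\sqrt{KSn}$ in its leading term for all instances with a given gap.

We borrow several ideas. Random checks at many scales, with a rate that grows with the number of restarts, come from [8]. Combining confidence bounds over all recent windows follows [13], truncating the radii follows [14], and bounding exploration by the regret itself follows [15]. Our test with decreasing thresholds resembles the biased-coin test of [16]. Shortest-path potentials are classical. Our way of averaging them was suggested by Landau's inequality for tournament scores and by the feedback arc set bound of [17]. The lower bound adapts arguments from [7] and [18].

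## III. SYSTEM MODEL AND PROBLEM FORMULATION

Let $1\le M\le K\le n$ and $K\ge3$, with $n$ known. A *pair* is an element of $E=[M]\times[K]$. A *matching* $\pi\subset E$ gives each user a different relay. For $z\in\mathbb R^E$, write $z(\pi)=\sum_{e\in\pi}z_e$.

The reward vectors $X(t)\in[0,1]^E$ are independent over the slots $t\in[n]$, and their laws are fixed in advance. Coordinates within a slot may be arbitrarily dependent. A user alone on a relay receives and observes the reward of that pair. Colliding users receive zero and observe no reward. Users can broadcast to one another between slots.

The means $\theta(t)=\mathbb EX(t)$ are constant on each of $S$ consecutive intervals, called *segments*. The regret $\mathfrak R(n)$ is $\sum_t\max_\pi\theta(t)(\pi)$ minus the expected total reward. Our policies always play a matching $\pi_t$, so
$$\mathfrak R(n)=\mathbb E\sum_{t=1}^n g_t,\qquad g_t=\max_\pi\theta(t)(\pi)-\theta(t)(\pi_t).$$

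Let $\Delta\in(0,1]$ be such that, in every slot, every suboptimal matching loses at least $\Delta$. Let $\nu$ be the largest number of pairs that lie in some optimal matching of a single slot. Then $M\le\nu\le MK$, and $\nu=M$ when the optimum is always unique. Our policies do not know $S$, $\Delta$ or $\nu$.

**TABLE 1.** Notation.

| Symbol | Meaning |
|---|---|
| $D$ | $MK+M^2\ln M$ |
| $\Gamma$ | $(D+M\nu)/\Delta$, at most $2D/\Delta$ for unique optima |
| $\beta$ | $3\ln n$ |
| $J$ | $\lceil\log_4n\rceil$, at most $\beta$ |
| $c,C,C_0,C_1,\dots$ | positive universal constants |

## IV. CIMU-MAB: CONFIDENCE-INTERVAL MULTI-USER MAB FOR RELAY SELECTION

### A. INTERVAL INDICES

Restarts divide time into *epochs*. Each pair $e$ has an interval $[\ell_e,u_e]$ and a count $N_e$ of its observations in the current epoch. Define
$$\rho_e=\min\{1,\sqrt{\beta/N_e}\},\qquad v_e=2u_e-\ell_e+4\rho_e,$$
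with $\rho_e=1$ when $N_e=0$.

**Algorithm 1: CIMU-MAB**

1. At the start of an epoch, set $[\ell_e,u_e]=[0,1]$ and $N_e=0$ for all $e$.
2. In each slot, play a matching that maximizes $v(\pi)$.
3. For each observed pair $e$, increase $N_e$ by one. For every $q\le N_e$, intersect $[\ell_e,u_e]$ with the interval of radius $\sqrt{\beta/q}$ around the average of the last $q$ observations of $e$.
4. If an interval has become empty, restart.

Let $\mathcal G_1$ be the following event: whenever $q$ consecutive observations of a pair lie in one segment, their average is within $\sqrt{\beta/q}$ of that pair's mean. Apply the Hoeffding–Azuma inequality with a union bound over the pair, the first slot and $q$. This gives
$$\mathbb P(\mathcal G_1^c)\le2MKn^2e^{-2\beta}\le2/n^2.$$

A *piece* is a nonempty intersection of an epoch and a segment. Let $q_e(t)$ count the observations of $e$ before slot $t$ in the current piece. Put $\xi_e(t)=\min\{1,2\sqrt{\beta/q_e(t)}\}$, equal to $1$ if $q_e(t)=0$. Step 3 has used the window formed by these observations. So on $\mathcal G_1$, at the start of slot $t$,
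$$|\ell_e-\theta_e(t)|\le\xi_e(t),\qquad 0\le v_e-\ell_e\le6\xi_e(t).\tag{1}$$
This remains true if other matchings are played or extra restarts are made.

### B. PRICING SCHEME

The next lemma attaches two numbers to each pair $e$: the cost $d_e$ of observing it, and a price $r_e$. A matching cannot overtake the current best one unless it gains at least the sum of its prices.

**Lemma 1.** For $z\in\mathbb R^E$, let $g(\pi)=\max_\sigma z(\sigma)-z(\pi)$. One can compute in polynomial time matchings $\pi^e\ni e$, with $d_e=g(\pi^e)$, and numbers $r_e\ge0$ such that:

(a) $r(\pi)\le g(\pi)$ for every matching $\pi$;

(b) $d_e\le4Mr_e$ for every pair $e$;

(c) $\sum_{e:\,d_e>0}d_e/r_e\le8D$.

*Proof:* Relabel the relays so that the diagonal matching maximizes $z$. For a diagonal pair, let $\pi^e$ be that matching and set $r_e=0$.

Build a digraph on $[M]$, with an extra node $0$ if $K>M$. An off-diagonal pair $e=(i,k)$ is an arc of length $w_e=z_{i,i}-z_{i,k}$. It runs from $i$ to $k$ if $k\le M$, and from $i$ to $0$ otherwise. If $K>M$, also add arcs $0\to i$ of length zero for all $i\in[M]$.

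A simple cycle defines a matching: its users take the relays on their outgoing arcs, and the other users stay. The gap of this matching is the length of the cycle. Hence no cycle is negative, and the shortest-path distance $h(i,j)$ is well defined. For a pair $e:i\to j$, close $e$ with a shortest simple path from $j$ to $i$, and let $\pi^e$ be the resulting matching. Then $d_e=w_e+h(j,i)$.

For any node $x$ and any arc $e:i\to j$, define
$$a_x(e)=w_e+h(x,i)-h(x,j),\qquad b_x(e)=w_e+h(j,x)-h(i,x).$$
Both are nonnegative by the triangle inequality. Set
$$r_e=\tfrac12a_0(e)+\frac1{4M}\sum_{x=1}^M\big(a_x(e)+b_x(e)\big),$$
omitting the first term if $K=M$.

For (a), take the off-diagonal arcs of $\pi$, together with the arc $0\to i$ for each unused relay $i\le M$. This set has total length $g(\pi)$, and each node has equal in-degree and out-degree. The distance terms therefore cancel, so each $a_x$ and each $b_x$ sums to $g(\pi)$ on this set. The weights in $r$ sum to at most one, which proves (a). Part (b) follows from $b_i(e)=d_e$.

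For (c), an arc into $0$ has $a_0(e)=d_e$, so such arcs contribute at most $2M(K-M)$. Now fix $j\in[M]$ and take two pairs $e:i\to j$ and $f:x\to j$ with $d_e\ge d_f>0$. Their tails are distinct. Since $w_e\ge h(i,j)$ and $w_f\ge h(x,j)$,
$$a_x(e)+b_x(e)+a_i(f)\ge w_e+h(j,x)+h(x,i)\ge d_e.$$
Consequently,
$$\frac{a_x(e)+b_x(e)}{d_e}+\frac{a_i(f)+b_i(f)}{d_f}\ge1.\tag{2}$$

Take any $p$ pairs into $j$ with positive costs. Add (2) over the $\binom p2$ choices of two of them, and add the $p$ identities $b_i(e)/d_e=1$. No term is used twice, so the ratios $r_e/d_e$ of these pairs sum to at least $p(p+1)/(8M)$.

The $p$th smallest ratio at $j$ is thus at least $(p+1)/(8M)$. The pairs into $j$ contribute at most $8M\sum_{p=1}^{M-1}1/(p+1)\le8M\ln M$ to (c). Summing over $j$ finishes the proof. ∎

These prices also control the cost of learning. For $\eta\in(0,1]$, define
$$W_t=\sum_{e\in\pi_t}(\xi_e(t)-\eta)_+,\qquad\phi(q)=\min\{\sqrt{\beta q},\ \beta/\eta\}.$$
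For a piece $I$ in which each pair $e$ is observed $q_e$ times, put $Q_I=\sum_e\phi(q_e)$.

**Lemma 2.** For any sequence of matchings, any piece $I$ and any $\alpha>0$,
$$\sum_{t\in I}W_t\le9Q_I,\qquad Q_I\le M\sqrt{\beta K|I|},\qquad Q_I\le\alpha\sum_{t\in I}g_t+\frac{2\beta D}{\alpha\Delta}+\frac{\beta\nu}\eta.$$

*Proof:* A pair contributes to $W_t$ only while $q_e(t)<4\beta/\eta^2$. If $q_e\ge1$, its total contribution is at most $1+4\sqrt{\beta\min\{q_e,4\beta/\eta^2\}}\le9\phi(q_e)$. The second bound follows from Cauchy–Schwarz and $\sum_eq_e=M|I|$.

For the third, apply Lemma 1 to the true means on $I$. Pairs that lie in optimal matchings contribute at most $\beta\nu/\eta$. Every other pair has $d_e\ge\Delta$, so $\sum1/r_e\le8D/\Delta$ over these pairs. For each of them, use $\sqrt{\beta q_e}\le\alpha q_er_e+\beta/(4\alpha r_e)$. Finally, $\sum_eq_er_e=\sum_{t\in I}r(\pi_t)\le\sum_{t\in I}g_t$. ∎

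**Theorem 1.** If $S=1$, CIMU-MAB satisfies
$$\mathfrak R(n)\le C\min\{\Gamma\ln n,\ M\sqrt{Kn\ln n}\}.$$

*Proof:* The event $\mathcal G_1^c$ contributes at most $2$. On $\mathcal G_1$ we have $\ell\le\theta\le u\le v$, so there is no restart and $I=[n]$ is the only piece. By (1),
$$g_t\le v(\pi_t)-\ell(\pi_t)\le6M\eta+6W_t.$$
Take $\eta=\Delta/(12M)$. Since $g_t$ is zero or at least $\Delta$, we get $g_t\le12W_t$ and hence $\sum_tg_t\le108Q_I$. Lemma 2 with $\alpha=1/216$ gives the first bound. Taking $\eta=1/n$ and using $Q_I\le M\sqrt{\beta Kn}$ gives the second. ∎

## V. PPMU-MAB: PRICED-PROBING MULTI-USER MAB FOR CHANGING CHANNELS

Algorithm 1 can miss improvements of pairs that it no longer plays. Detecting any one improved pair is enough to restart. When many users could gain, their chances of detection therefore add up, which is why the users do not each pay for tracking separately.

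The *scales* are $s=2^{-j}$ for $j\in[J]$. A *probe* of scale $s$ compares a pair with a reference value $\bar u$ in stages $k=0,1,\dots$. Stage $k$ takes $8^{k+1}/s^2$ new samples. It is passed if their average is at least
$$\tau_k=\bar u+s/4+s2^{-k-1}.$$
The probe *fails* and stops at the first stage it does not pass. It *succeeds* on passing the first stage that has more than $16\beta/s^2$ samples. In either case it uses at most $T_s=150\beta/s^2$ samples.

**Algorithm 2: PPMU-MAB**

1. Maintain intervals and restart as in steps 1, 3 and 4 of Algorithm 1, using all observations. In epoch $i$, set $L_i=\sqrt{Dn/i}$.
2. Divide each epoch into *blocks* of lengths $1,2,4,\dots$. At the start of a block, discard all probes and store the current $\ell,u,\rho$ as $\bar\ell,\bar u,\bar\rho$. Apply Lemma 1 to $\bar\ell$ and set
$$A_s=\{e:r_e\le4s,\ \bar\rho_e\le s\},\qquad p_s=\frac1{|A_s|+L_i/(sJ)}.$$
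3. For $s=2^{-j}$, the *$s$-slots* are the positions $2(aJ+j)$ of the block, for $a=1,2,\dots$. At an $s$-slot with no running probe of scale $s$, make a *draw*. The draw selects each $e\in A_s$ with probability $p_s$, and nothing with the remaining probability. If $e$ is selected, start a probe of $e$ with reference $\bar u_e$.
4. At an $s$-slot with a new or running probe of scale $s$ on $e$, play $\pi^e$ and give the probe the sample $X_e(t)$. If the probe succeeds, restart.
5. All other slots are *learning slots*. In them, play a maximizer of $v(\pi)$.

**Theorem 2.** In the model of Section III, PPMU-MAB satisfies
$$\mathfrak R(n)\le C\sqrt{DSn}+C\min\Big\{S\,\Gamma\ln^3n,\ M\sqrt{KSn\ln^3n}\Big\}.$$

We first record the behavior of a single probe.

**Lemma 3.** Suppose a probe receives independent samples in $[0,1]$ with common mean $\mu$.

(a) For every $\mu$, $\mathbb E[\text{number of samples}\cdot\mathbb 1\{\text{failure}\}]\le C_0/s^2$.

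(b) If $\mu\ge\bar u+s$, it succeeds with probability at least $1/2$.

(c) If $\mu\le\bar u$, it succeeds with probability at most $e^{-2\beta}$.

*Proof:* Failure at stage $k\ge1$ requires passing stage $k-1$ and not passing stage $k$. If $\mu$ is below the midpoint of $\tau_{k-1}$ and $\tau_k$, the first event needs a deviation of at least $s2^{-k-2}$. Otherwise the second does. By Hoeffding's inequality, failure at stage $k$ has probability at most $\exp(-2^k/8)$. It uses at most $2\cdot8^{k+1}/s^2$ samples, and summing over $k$ gives (a).

In (b), $\tau_k\le\mu-s/4$, so the failure probability is at most $\sum_{k\ge0}\exp(-8^k)<1/2$. In (c), passing the last stage needs a deviation of $s/4$ over more than $16\beta/s^2$ samples. ∎

*Proof of Theorem 2:* Let $\mathcal G$ be the event that $\mathcal G_1$ holds and that no probe started with $\theta_e\le\bar u_e$ succeeds within the segment where it started. At most $n$ probes are started, so $\mathbb P(\mathcal G^c)\le3/n^2$. Thus $\mathcal G^c$ contributes at most $3$ to the regret.

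On $\mathcal G$, an epoch contained in one segment keeps $\ell\le\theta\le u$ and cannot end in a restart. So there are at most $S$ epochs. *All sums below are restricted to the first $S$ epochs*, which omits nothing on $\mathcal G$.

A *cell* is a nonempty intersection of a block and a segment. The first $S$ epochs contain at most $2S$ pieces and at most $4SJ$ cells. Fix $\eta\in(0,1]$ and put
$$Q=\sum_IQ_I,\qquad\Lambda=MJ\beta/\eta.$$

**Step 1: Decomposing the regret.** At the start of slot $t$, define
$$\lambda_t=\max_\pi\ell(\pi),\qquad\varepsilon_t=\tfrac12\big(\max_\pi v(\pi)-\lambda_t\big)\ge0.$$
Within an epoch, $\lambda_t$ is nondecreasing and $\varepsilon_t$ is nonincreasing. Let $\bar t$ be the first slot of the block containing $t$.

Fix one optimal matching $\sigma$ for each segment, and write $\theta$ for the current means. Define
$$F_s=\{e\in\sigma\cap A_s:\ s<\theta_e-\bar u_e\le2s\},\qquad H_t=\sum_{s>\eta}2s|F_s|.$$
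The quantity $H_t\le M$ measures undetected improvement, and it is constant on each cell.

Consider $e\in\sigma$. Either $\theta_e-\bar u_e\le2^{-J}\le\bar\rho_e$, or $s<\theta_e-\bar u_e\le2s$ for exactly one scale $s$. In the second case, $e\notin A_s$ implies $2s\le r_e/2+2\bar\rho_e$. Summing over $\sigma$ and using $r(\sigma)\le\lambda_{\bar t}-\bar\ell(\sigma)$ gives
$$\begin{aligned}\theta(\sigma)&\le\bar u(\sigma)+\tfrac12r(\sigma)+2\bar\rho(\sigma)+2M\eta+H_t\\&\le\lambda_{\bar t}+\varepsilon_{\bar t}+2M\eta+H_t.\end{aligned}\tag{3}$$

Now work on $\mathcal G$. In a learning slot, (1) gives
$$2\varepsilon_t+\big(\lambda_t-\ell(\pi_t)\big)=v(\pi_t)-\ell(\pi_t)\le6(M\eta+W_t).\tag{4}$$
Both terms on the left are nonnegative. With (1), it follows that $\theta(\pi_t)\ge\lambda_{\bar t}-7(M\eta+W_t)$.

In a slot that probes $e$ at scale $s$, we have $\ell\ge\bar\ell$. So (1) gives $\theta(\pi_t)\ge\lambda_{\bar t}-d_e-(M\eta+W_t)$. Also $d_e\le16Ms$ by Lemma 1(b).

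Let $d(t)=d_e$ in probe slots with $s>\eta$, and $d(t)=0$ in all other slots. Put $\varepsilon'_t=(\varepsilon_t-3M\eta)_+$. Combining the above with (3), every slot satisfies
$$g_t\le28M\eta+\varepsilon'_{\bar t}+7W_t+H_t+d(t).$$

By (4), $\varepsilon'_t\le3W_t$ in learning slots. Each probe slot directly follows a learning slot of its epoch, so $\sum_t\varepsilon'_t\le6\sum_tW_t$. If $t$ is the $a$th slot of its epoch, then $\bar t$ is at least the $\lceil a/2\rceil$th. Hence $\sum_t\varepsilon'_{\bar t}\le2\sum_t\varepsilon'_t$. With Lemma 2, we obtain on $\mathcal G$
$$\sum_t(g_t-28M\eta)_+\le171Q+\sum_td(t)+\sum_tH_t.\tag{5}$$
Steps 2 and 3 bound the last two sums in expectation, without conditioning on $\mathcal G$.

**Step 2: The cost of probing.** First consider probes that fail in the cell where they started. By Lemma 3(a), their conditional expected cost per draw at scale $s$ is at most
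$$\sum_{e\in A_s}\frac{C_0p_sd_e}{s^2}\le\frac{C_0J}{L_i}\sum_{e\in A_s}\frac{d_e}s.$$
A block that lasts $T$ slots has at most $T/(2J)$ draws at each scale. By Lemma 1(c), the conditional expectations in this block sum to at most
$$\frac{C_0T}{2L_i}\sum_{e:\,d_e>0}d_e\sum_{s\ge r_e/4}\frac1s\le\frac{4C_0T}{L_i}\sum_{e:\,d_e>0}\frac{d_e}{r_e}\le\frac{32C_0DT}{L_i}.$$

Every other probe succeeds or is still running when its starting cell ends. There is at most one such probe per cell and scale. Those started in one cell cost at most $\sum_{s>\eta}16MsT_s\le C\Lambda$. Since $L_i\ge\sqrt{Dn/S}$,
$$\mathbb E\sum_td(t)\le C\big(\sqrt{DSn}+SJ\Lambda\big).\tag{6}$$

**Step 3: The cost of undetected improvements.** Condition on the past at the start of a cell in epoch $i$. Write $H$ for its value of $H_t$, assume $H>0$, and put $Z=\max_{s>\eta}J|A_s|/s$. The *planned span* of the cell runs to the scheduled end of its block or segment, whichever is earlier. Only a restart can end the cell sooner.

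Let $a=\lceil19200\Lambda/H\rceil$, so that $Ha\le C\Lambda$. Take an interval of $a$ slots within the planned span, and condition on any history in which the cell reaches this interval. We claim that
$$\mathbb P(\text{restart in the interval})\ge\frac y{1+y},\qquad y=\frac{Ha}{C_1(L_i+Z)}.\tag{7}$$

Put $m=\lfloor a/(8J)\rfloor$, and call a scale $s>\eta$ *fast* if $T_s\le m$. Any other scale $s>\eta$ has $a\le16JT_s$. Such scales contribute at most
$$\sum_{s>\eta}2sM\cdot16JT_s\le9600\Lambda\le Ha/2$$
to $Ha$. So the fast scales carry at least half of $H$. In particular $m\ge1$, hence $m\ge a/(16J)$, and each scale has at least $3m$ slots in the interval.

Imagine each fast scale running on its own slots until its first success or the end of the interval, ignoring restarts from other causes. These processes use frozen parameters, separate random draws and rewards from disjoint slots. They are therefore conditionally independent. If any of them succeeds, the actual algorithm has restarted by that time.

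Fix a fast scale $s$. A probe already running ends within the first $m$ of its $s$-slots. Unless that probe succeeds, condition on its outcome and consider the $m$ consecutive $s$-slots that begin with the first draw. Every probe started in them finishes inside the interval. Let $U$ be the number of draws in these slots, and let $P$ be the probability that one of them leads to success.

At most one draw leads to success, so Lemma 3(b) gives
$$P\ge\tfrac12p_s|F_s|\,\mathbb EU.$$
If none does, empty draws and failing probes cover all $m$ slots. So Lemma 3(a) gives
$$m(1-P)\le\big(1+C_0p_s|A_s|/s^2\big)\,\mathbb EU.$$
Together these give $1-P\le1/(1+y_s)$, where
$$y_s=\frac{m|F_s|}{2\,(1/p_s+C_0|A_s|/s^2)}\ge\frac{a\,s|F_s|}{32(C_0+1)(L_i+Z)}.$$
By independence, the probability that no fast scale succeeds is at most $\prod_s(1+y_s)^{-1}\le(1+\sum_sy_s)^{-1}$. This proves (7) with $C_1=128(C_0+1)$.

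Inequality (7) says that $Ha$ is at most $C_1(L_i+Z)+Ha$ times the conditional probability of a restart. Cut the planned span into intervals of length $a$ and one shorter remainder. The events that the cell ends by a restart in the different intervals are disjoint. Hence
$$H\,\mathbb E[\text{length of the cell}]\le C_1(L_i+Z)\,\mathbb P(\text{restart in the cell})+C\Lambda.\tag{8}$$

Each epoch has at most one restart, and $\sum_{i\le S}L_i\le2\sqrt{DSn}$. It remains to bound $Z$. If $e\in A_s$ and $s>\eta$, then $N_e\ge\beta/s^2$ at the start of the block, so $J/s\le\beta/s\le\phi(N_e)$. Since $\phi$ is nondecreasing and subadditive, $Z$ is at most the sum of $Q_I$ over the pieces of its epoch. Summing (8) over the cells gives
$$\mathbb E\sum_tH_t\le C\big(\sqrt{DSn}+\mathbb EQ+SJ\Lambda\big).\tag{9}$$

**Step 4: Choosing $\eta$.** By (5), (6) and (9),
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_t(g_t-28M\eta)_+\Big]\le C_2\Big(\sqrt{DSn}+\mathbb EQ+\frac{SMJ^2\beta}\eta\Big).\tag{10}$$

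First take $\eta=\Delta/(56M)$, so that $g_t\le2(g_t-28M\eta)_+$. Lemma 2 with $\alpha=1/(4C_2)$ gives $\mathbb EQ\le\mathfrak R(n)/(4C_2)+CS\beta\Gamma$. Substituting in (10) and rearranging,
$$\mathfrak R(n)\le C\big(\sqrt{DSn}+S\,\Gamma\ln n+SM^2\ln^3n/\Delta\big).$$
This gives the first bound, because $M^2/\Delta\le\Gamma$.

For the second, take $\eta=J\sqrt{S\beta/n}$. If this exceeds $1$, the bound follows from $\mathfrak R(n)\le Mn$. Otherwise Lemma 2 and Cauchy–Schwarz give $Q\le M\sqrt{2\beta KSn}$, and (10) yields
$$\mathfrak R(n)\le C\big(\sqrt{DSn}+M\sqrt{\beta KSn}+MJ\sqrt{\beta Sn}\big).$$
The algorithm does not use $\eta$, so both bounds hold for the same policy. ∎

## VI. PERFORMANCE EVALUATION

### A. OVERHEAD ANALYSIS

Each user broadcasts its reward after each slot, and one designated user announces the outcome of any draw. All users then run the same computation with the same tie-breaking, so they never collide. This takes at most $M+1$ messages per slot, the same order as in [1]. Unlike the messages in [1], ours carry a reward value, and every user stores the observations of all pairs.

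Each slot requires the interval updates and at most one maximum-weight matching. The prices require one further matching and one all-pairs shortest-path computation per block. The total time is polynomial in $M$, $K$ and $n$.

### B. OPTIMALITY OF THE REGRET

**Theorem 3.** Let $S\ge2$, $0<\Delta\le1/16$ and $n\ge SK$. Consider any policy, even a centralized one that knows $S$ and $\Delta$. There is an instance with at most $S$ segments, and with a unique best matching of margin at least $\Delta$ in every slot, on which
$$\mathfrak R(n)\ge c\Big(\sqrt{MKSn}+\min\big\{SMK/\Delta,\ M\sqrt{KSn}\big\}\Big).\tag{11}$$

*Proof:* It suffices to obtain each of the two terms from a random instance. In both constructions, each user has a unique best relay, with margin at least $\Delta$, and these relays are distinct. So the required margin holds, and the regret is the sum of the users' nonnegative losses.

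*The learning term.* Use $S$ windows of $T=\lfloor n/S\rfloor\ge K$ slots, extending the last means to slot $n$. Put
$$M'=\lceil M/4\rceil,\qquad q=K-2M'+1,\qquad\delta=\max\{\Delta,\sqrt{q/(256T)}\}.$$
Then $q\ge\max\{2,K/3\}$ and $\delta\le1/16$. In each window, independently draw a uniform injection $f:[M']\to\{M'+1,\dots,K\}$. Rewards are independent Bernoulli variables with these means:

- $1/2+2\delta$ at $(a,f(a))$ for $a\le M'$, and also at $(f(a),a)$ when $f(a)\le M$;
- $1/2+\delta$ at $(b,b)$ for $M'<b\le M$;
- $1/2$ elsewhere.

Fix a window and a user $a\le M'$. Condition on the earlier windows and on the other values of $f$. Then $f(a)$ is uniform over $q$ candidates $b$. Let $\mathbb P_b$ be the law when $f(a)=b$. Let $\mathbb P_0$ be the law when the means at $(a,f(a))$ and $(f(a),a)$ are left at $1/2$.

Consider the first $T'=\lfloor q/(256\delta^2)\rfloor$ slots of the window, where $1\le T'\le T$. Let $Y_b$ and $Y'_b$ count the observations of $(a,b)$ and $(b,a)$ in them, with $Y'_b=0$ for $b>M$. Both $\sum_bY_b$ and $\sum_bY'_b$ are at most $T'$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_b)\le16\delta^2\,\mathbb E_0[Y_b+Y'_b]$ on these slots. By Pinsker's and Jensen's inequalities,
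$$\frac1q\sum_b\mathbb E_bY_b\le\frac{T'}q+T'\sqrt{\frac{16\delta^2T'}q}\le\frac{3T'}4.$$
So user $a$ loses at least $\delta T'/2\ge q/(1024\delta)$ in expectation. Summing over users and windows gives the second term of (11).

*The tracking term.* Use $B=\lfloor S/2\rfloor$ windows of $T=\lfloor n/B\rfloor$ slots, again extending the last means. Rewards are deterministic, equal to $1/2$ on the diagonal and $1/4$ elsewhere. For $m\le M$ and $m<k\le K$, a *swap* consists of the pair $(m,k)$ and, if $k\le M$, the pair $(k,m)$. The number $P$ of swaps lies in $[MK/3,MK]$.

Each window is independently left unchanged with probability $1/2$. Otherwise, a uniformly chosen swap has reward $1$ from a uniformly chosen slot to the end of the window. There are at most $2B\le S$ segments.

Fix the policy's randomness and the earlier windows. In the unchanged run of the current window, let $z_p$ count the slots in which a pair of swap $p$ is observed, and let $z=\sum_pz_p$. This run loses at least $z/4$.

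After a change at $p$, the policy follows the unchanged run until it next observes $p$, and it loses at least $1/2$ per slot meanwhile. The slots that do not observe $p$ form at most $z_p+1$ intervals. The average wait is therefore at least
$$\frac{(T-z_p)^2}{2T(z_p+1)}\ge\frac T{2(z_p+1)}-1.$$
By Jensen's inequality, the expected loss in the window is at least
$$\frac z8+\frac{TP}{8(z+P)}-\frac14\ge\frac{\sqrt{TP}}4-\frac P8-\frac14.$$

If $T\ge9P$, this is at least $\sqrt{TP}/8$, and summing over the windows gives $c\sqrt{MKSn}$. If $T<9P$, then $n\le5SMK$, so $\sqrt{MKSn}\le3SMK$. Since $n\ge SK$, the second term of (11) is at least $SMK$, and the first construction already suffices. ∎

On the class of instances in Theorem 3, we have $\Gamma\le2D/\Delta$ and $\ln M\le\ln n$. So Theorem 2 matches (11) within a factor $O(\ln^4n)$ at every horizon $n\ge SK$.

Once $n\ge SD\ln^6n/\Delta^2$, the first term of Theorem 2 dominates. The minimax regret $\mathfrak R^*(n)$ of this class then satisfies
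$$c\sqrt{MKSn}\le\mathfrak R^*(n)\le C\sqrt{(MK+M^2\ln M)\,Sn}.$$
It is therefore $\Theta(\sqrt{MKSn})$ when $K\ge M\ln M$. Letting $\Delta\to0$ in (11) shows that no gap-free bound can improve on the order $M\sqrt{KSn}$.

## VII. CONCLUSIONS

We determined, up to logarithmic factors, the gap-dependent regret of multi-user relay selection under abrupt changes, for unique best matchings and the parameter range of Theorem 3. Over long horizons, tracking $M$ users costs about $\sqrt M$ times as much as tracking one, whereas gap-free bounds must pay a factor $M$. The policy needs no knowledge of the gap or of the number, size or spacing of the changes.

Two gaps remain. When $K<M\ln M$, our upper and lower leading terms differ by a factor of order up to $\sqrt{\ln M}$. We also do not know the best logarithmic factor in the second term.
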